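# Competing to Influence: Equilibria of Preference Shaping by Two Recommendation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two recommendation systems try to move a population toward opposite opinions, and users choose between them through a popularity urn that records past likes and dislikes. Nadkarni, Manjunath and Moharir introduced this game, simulated one pair of stationary policies, and asked about its equilibria. For constant influence and large horizons we solve the game, giving the value and optimal policies in closed form against all history-dependent opponents. When the objective is the average population share, there is a sharp transition. If some type of user likes its preferred arm with probability above 1/2, optimal play first builds popularity and then spends it, the simulated policies are not an equilibrium, and generically the horizon must be known. For decreasing influence we prove that the value converges to a limit that does not depend on the initial state. We also treat rewards for popularity, unknown reward means, and any number of arms.

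**Keywords:** Opinion Shaping, Competing Recommendation Systems, Stochastic Games, Pólya Urns

## I. Introduction

A recommendation system learns what its users like, and by choosing what to show it also changes what they like. Nadkarni, Manjunath and Moharir [1] modelled this by a contextual bandit whose users are drawn from an urn. They found that the best way to promote an opinion may be to show users the arm they like less. A lone system can do this freely. A system with a competitor loses audience by doing it, and it needs that audience to have any influence.

To study this tension, [1, Sec. VII-B] introduced two systems with opposing objectives whose popularity is reinforced by the rewards. That paper simulates the *myopic* policies, in which each system acts as if it were alone. It leaves open what the equilibrium policies and population are, with or without a reward for popularity.

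The game consists of three coupled urns. Its state space is infinite and no state is visited twice, so the classical theory of stochastic games does not even give convergence of the value. We determine the equilibrium for the constant influence model of [1] and prove convergence for the decreasing influence model. Our contributions are as follows.

- For constant influence, we give the limiting value and optimal policies in closed form, for both the average and the terminal population share. For the average share, the myopic prediction can be close to 1 while the value is close to 0. [Section IV]
- For the average share, the myopic policies are an equilibrium exactly when no type likes its preferred arm with probability above 1/2. For almost every other reward matrix, one of the systems has no policy that is nearly optimal for both horizons $T$ and $2T$. [Section IV]
- For decreasing influence, the value converges for both objectives, and the limit is independent of the initial state. We bound it explicitly and give a condition under which myopic play is not an equilibrium. [Section V]
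- Suppose popularity is rewarded along with the average share, under constant influence. If both types usually like their preferred arms, no choice of weights admits a stationary equilibrium. We find the time-varying equilibrium for equal weights in the "uniform" case of [1]. We also solve the pure shaping game with any number of arms. [Section VI]

Section II discusses earlier work and Section III sets up the model. Section VII lists what remains open. All proofs are in the appendix.

## II. Related Work

The closest work is [1], which studies the two-system model by simulation. We know of no earlier equilibrium analysis of it. Shah, Blanchet and Johari [2] study a single learner whose users are positively reinforced. The timing of influence over a finite horizon is studied for one influencer in [3].

Competition between learning platforms is considered in [4]–[6]. There the platforms compete for users or data, and do not try to change preferences. Popularity reinforcement among channels [7] and opinion dynamics across competing platforms [8] have been studied as dynamical systems. That an agent may build credibility in order to exploit it later goes back to Sobel [9], in a Bayesian model with one sender.

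Finite stochastic games have a uniform value, so one policy is nearly optimal for all large horizons [10]. Without finiteness, even the limit of the values may fail to exist [11]. Under constant influence, the game of [1] lies between the two: the limit exists, but typically the uniform value does not once some type usually likes its preferred arm.

We borrow four techniques. Fluid limits are used as in queueing theory [12]. Each type is run on its own clock, as in stack constructions of random walks [13]. The problem for one type is a linear-state differential game [14]. The coupling in Section V is in the spirit of control with a guide [15].

## III. Model and Preliminaries

There are two user types, two arms and two systems $S_1,S_2$. We write $-i$ for $3-i$. A population urn holds $Z_i(t)$ balls of type $i$, and a popularity matrix $P^t$ has positive entries. In slot $t=0,\dots,T-1$ the arriving user has type $i$ with probability $z_i(t)=Z_i(t)/(Z_1(t)+Z_2(t))$. The user goes to $S_j$ with probability $P^t_{ij}/(P^t_{i1}+P^t_{i2})$, called the *popularity* of $S_j$ among type $i$. The initial state is fixed as $T\to\infty$.

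**Reward Structure.** The chosen system $S_j$ shows an arm $a$, and the user likes it with probability $b_{ia}$. A like adds one to $P_{ij}$, and a dislike adds one to $P_{i,-j}$. Throughout, $0<b_{i,-i}<b_{ii}<1$ and $b_{i1}+b_{i2}\ne1$. Let $c_0>0$ be the smallest of the numbers $b_{ia}$ and $1-b_{ia}$.

**Population Dynamics.** A type $i$ user *converts* on liking arm $-i$ or disliking arm $i$.

1. In the **Constant Influence Dynamics (CID)** model, a conversion changes one ball from type $i$ to type $-i$. Otherwise the urn is unchanged [1, Sec. VI]. The urn always has $N_0$ balls.
2. In the **Decreasing Influence Dynamics (DID)** model, one ball is added in every slot. It has type $-i$ after a conversion and type $i$ otherwise.

Showing arm $-i$ to a type $i$ user is called a *push*. Define

$$\alpha_i=1-b_{ii},\quad \gamma_i=b_{ii}-b_{i,-i},\quad \mu_i=b_{i1}+b_{i2}-1,\quad \rho_i=2b_{ii}-1,\quad d_i=\frac{\alpha_i}{1-\mu_i}.$$

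We omit the subscript when the type is fixed. Note that $\rho=\mu+\gamma=1-2\alpha$ and $d=\alpha+\mu d<1/2$.

A push lowers the probability of a like by $\gamma$ and changes the probability of a conversion from $\alpha$ to $\alpha+\mu$. System $S_j$ promotes type $j$. A push on type $i$ therefore helps $S_{-i}$ if $\mu_i>0$ and helps $S_i$ if $\mu_i<0$. The system it helps is the *challenger* for type $i$, and the other is the *defender*.

**Definition 1 (Policy).** A policy is any randomized rule for choosing an arm from the whole history. It may depend on $T$. It is *stationary* if it pushes each type with a constant probability. The *myopic* policy always pushes as challenger and never as defender. It is the single-system optimum of [1, Thm. 1].

**Definition 2 (Value and equilibrium).** $S_1$ maximizes, and $S_2$ minimizes, the expectation of either the *average share* $\bar z_T=T^{-1}\sum_{t<T}z_1(t)$ or the *terminal share* $z_1(T)$. Each of these finite games has a value $v_T$ by backward induction. A pair of policies is an *equilibrium* if the largest gain from a unilateral deviation tends to 0 as $T\to\infty$.

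**Fluid paths.** Let $n_i(t)$ count the type $i$ arrivals in the first $t$ slots. Among the first $k$ arrivals *of type $i$*, let

- $M_i(k)$ count those served by the challenger,
- $U_i(k)$ and $V_i(k)$ count the pushes by the challenger and by the defender, and
- $D_i(k)$ count the conversions.

Extend the policies past the horizon arbitrarily, interpolate linearly, and rescale each counter $f$ to $f(T\,\cdot)/T$.

**Lemma 1.** *For any sequence of horizons $T\to\infty$ and policy pairs, the rescaled counters converge in law along a subsequence, locally uniformly on $[0,\infty)$. Almost surely the limit, called a fluid path, is Lipschitz and has the following properties.*

*For each type, the challenger's popularity converges to $x(k)=M'(k)$ for $k>0$, and*

$$kx=\alpha k+\rho M-\gamma(U-V),\quad 0\le U'\le x,\quad 0\le V'\le 1-x,\quad D=\alpha k+\mu(U+V). \tag{1}$$

*Further, $n_1(t)+n_2(t)=t$, $\bar z_T\to n_1(1)$, and*

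$$D_1(n_1(t))=D_2(n_2(t))\qquad\text{(CID)}, \tag{2}$$

$$t\,n_1'(t)=n_1(t)-D_1(n_1(t))+D_2(n_2(t)),\quad z_1(T)\to n_1'(1)\qquad\text{(DID)}. \tag{3}$$

*Where the challenger pushes with a constant probability $q$, we have $U'=qx$, and similarly for the defender.*

By (1), $c_0\le D'\le1-c_0$. Hence $n_i(t)\ge c_0t$ in both models.

**Lemma 2.** *On a fluid path,*

$$\big(k^{1-\rho}(x-\tfrac12)\big)'=-\gamma k^{-\rho}(U'-V'), \tag{4}$$

$$\big(k^{1-\mu}(x-d)\big)'=\gamma k^{-\mu}(x-U'+V')\ge0, \tag{5}$$

*and both differentiated functions vanish at $0$. In particular, each system's popularity is at least $d$, and it is at least $1/2$ until that system starts to push. Under the myopic pair, $x\equiv d$ and $D(k)=dk$.*

Thus the myopic pair gives the average share $d_2/(d_1+d_2)$ in both models.

## IV. Competition with Constant Influence

### A. One Type at a Time

We first solve the contest over $K$ arrivals of a single type. Suppose the challenger earns $g>0$ for each push and $\kappa\ge0$ for each user it serves. Put

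$$\tau=\begin{cases}\left(\dfrac{\gamma(g+\kappa)}{\rho g+\gamma\kappa}\right)^{1/\mu}&\text{if }\rho g+\gamma\kappa>0,\\[1ex] 0&\text{otherwise,}\end{cases}\qquad \chi=d+(\tfrac12-d)\,\tau^{1-\mu}. \tag{6}$$

Then $0\le\tau<1$. The *threshold path* is the solution of (1) with $V=0$ and $U'=x\mathbf 1\{k>\tau K\}$. By Lemma 2, it has $x=1/2$ up to $\tau K$ and

$$x(k)=d+(\tfrac12-d)(\tau K/k)^{1-\mu}\quad\text{for }k>\tau K. \tag{7}$$

**Lemma 3.** *Let $G=g(U(K)+V(K))+\kappa M(K)$ on any solution of (1).*

*(a) If $V(K)=0$, then $G\le(g+\kappa)\chi K$.*

*(b) If $U'=x\mathbf 1\{k>\tau K\}$ on $[0,K]$, then $G\ge(g+\kappa)\chi K$.*

*In each case, equality holds exactly when the solution is the threshold path on $[0,K]$.*

### B. The Value of the Game

Until Section VI we take $g=1$ and $\kappa=0$. Then $\chi_i$ is the fraction of users pushed on the threshold path, and $\delta_i=\alpha_i+\mu_i\chi_i$ is the fraction converted. Explicitly,

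$$\tau_i=\begin{cases}(\gamma_i/\rho_i)^{1/\mu_i}&\text{if }b_{ii}>1/2,\\0&\text{if }b_{ii}\le1/2,\end{cases}\qquad \delta_i=\frac{\alpha_i+\mu_i\rho_i\tau_i/2}{1-\mu_i}.$$

Set

$$z^*=\frac{\delta_2}{\delta_1+\delta_2},\qquad K_1=z^*,\qquad K_2=1-z^*.$$

The **threshold policy** never pushes as defender. As challenger for type $i$, it pushes the $k$-th arrival of that type, if it serves that user, exactly when $k>\tau_iK_iT$.

**Theorem 1.** *In the CID model with the average objective, $v_T\to z^*$ and the threshold policies form an equilibrium. More precisely:*

*(i) If $S_1$ uses the threshold policy, then for every $\varepsilon>0$, $\Pr(\bar z_T<z^*-\varepsilon)\to0$ uniformly over the policies of $S_2$. The symmetric statement holds for $S_2$.*

*(ii) If one system uses the threshold policy and its rival achieves $\mathsf E\bar z_T\to z^*$, then the fluid path of each type $i$ is the threshold path on $[0,K_i]$.*

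The reason for the closed form is (2). A population of fixed size forces the two flows of conversions to balance. Each system can therefore secure the share $z^*$ by contesting each type separately, over the number of arrivals that $z^*$ implies.

When $\tau_i>0$ we have $\chi_i>d_i$. Waiting thus lets the challenger push a *larger* fraction of the users than pushing at every opportunity does. In general the population does not settle either. Its local average $n_1'=D_2'/(D_1'+D_2')$ jumps at the switching times and then drifts according to (7).

As an example, take the first matrix simulated in [1], $(b_{11},b_{12},b_{21},b_{22})=(0.9,0.4,0.2,0.6)$. System $S_2$ waits through the first 20.9% of the type 1 arrivals. It then pushes 26.2% of all type 1 arrivals, against 14.3% under myopic play. The value is $0.651$, against the myopic share $0.700$.

The gap can be nearly 1. For $(1-\varepsilon^2,\ 1/2,\ \varepsilon/2,\ 1-\varepsilon)$ with $\varepsilon\to0$, we have $d_1\sim2\varepsilon^2$, $\delta_2\le d_2\sim\varepsilon$ and $\delta_1\to1/8$. The myopic share tends to 1, while $z^*$ tends to 0.

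The matrix $B=[b_{ia}]$ need not be known.

**Corollary 1.** *Theorem 1(i) remains true for a system that shows uniformly random arms during the first $\lceil\sqrt T\rceil$ slots and then uses the threshold policy of its empirical estimate of $B$.*

### C. The Role of the Horizon

In contrast, the horizon usually must be known. Let $s_i=\alpha_i\tau_i/\delta_i$.

**Theorem 2.** *Consider the CID model with the average objective.*

*(i) The myopic pair is an equilibrium if and only if $\max(b_{11},b_{22})\le1/2$.*

*(ii) If $s_1\ne s_2$, there is $\varepsilon>0$ such that, for all large $T$, one of the systems has no policy that is $\varepsilon$-optimal for both horizons $T$ and $2T$. In particular, the game has no uniform value.*

Where it is positive, $s_i$ is a nonconstant analytic function of row $i$ of $B$. So (ii) applies to almost every $B$ with $\max(b_{11},b_{22})>1/2$.

If only the terminal share counts, all pushing can be postponed to the end.

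**Theorem 3.** *In the CID model with the terminal objective,*

$$v_T\to\frac{1-\gamma_2}{2-\gamma_1-\gamma_2}.$$

*Each system secures this value by never pushing before the last $\lfloor\sqrt T\rfloor$ slots and playing myopically in them. It also serves, in expectation, at least $T/2-o(T)$ users.*

## V. Competition with Decreasing Influence

In the DID model the flows of conversions need not balance, so the two types cannot be separated as above. The value nevertheless converges. Let $\underline\delta_i=\min(d_i,\delta_i)$ and $\overline\delta_i=\max(d_i,\delta_i)$.

**Theorem 4.** *In the DID model, for each of the two objectives, $v=\lim_T v_T$ exists and does not depend on the initial population or popularity matrix. Moreover,*

$$\frac{\underline\delta_2}{\overline\delta_1+\underline\delta_2}\le v\le\frac{\overline\delta_2}{\underline\delta_1+\overline\delta_2}. \tag{8}$$

In the proof, $S_1$ privately simulates a game with another horizon and initial state. It copies its own pushes out of the simulation and copies its rival's pushes into it. The copying is delayed, because the types arrive at different rates in the two games. The main step shows that these delays do not amplify themselves.

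**Theorem 5.** *In the DID model, for either objective, the myopic pair is an equilibrium if $\max(b_{11},b_{22})\le1/2$. It is not an equilibrium if $d_1+d_2>2\min(\alpha_1,\alpha_2)$.*

The second condition says that $\rho_i>1-d_1-d_2$ for some $i$. Roughly, popularity then has a longer memory than opinion. The condition holds whenever $\mu_1,\mu_2>0$, and for three of the four matrices in the two-system simulations of [1].

## VI. Extensions

Both extensions concern the CID model.

### A. Rewarding Popularity

Following the proposal in [1, Sec. VIII], let $S_j$ receive

$$J_j=(\text{share of type }j)+\kappa_j\cdot(\text{fraction of users served by }S_j),\qquad\kappa_j\ge0.$$

For the terminal share, the policies of Theorem 3 remain an equilibrium for all weights, since a deviator can improve neither term. For the average share, one might hope that a large enough reward makes constant behaviour optimal. It does not.

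**Theorem 6.** *If $b_{11},b_{22}>1/2$, then for all $\kappa_1,\kappa_2\ge0$ the game with the average share has no equilibrium in stationary policies.*

We can find the equilibrium when one system is the challenger for both types. This is the uniform case of [1]. By relabelling, take that system to be $S_1$.

**Theorem 7.** *Let $\mu_1<0<\mu_2$ and $\kappa_1=\kappa_2=\kappa>0$, with the average share. For $h>0$, define $\tau_i,\chi_i$ by (6) with $g=h|\mu_i|$. There is $h>0$ with*

$$1+\kappa\chi_1-h(\alpha_1+\mu_1\chi_1)=\kappa\chi_2+h(\alpha_2+\mu_2\chi_2), \tag{9}$$

*and the value for $S_1$ converges to this common number. In an equilibrium, $S_2$ never pushes, and $S_1$ pushes the $k$-th type $i$ arrival exactly when $\tau_iK_iT<k\le K_iT$. Here $K_1+K_2=1$ and $D_1(K_1)=D_2(K_2)$ on the threshold paths.*

### B. Generalizing to Many Arms

Keep two types, but allow any finite set of arms. A type $i$ user shown arm $a$ likes it with probability $r_{ia}\in(0,1)$ and converts with probability $c_{ia}\in(0,1)$. The two events may be dependent. Define

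$$\Phi_i(p)=\max_a\,(c_{ia}+r_{ia}p),\qquad\Psi_i(p)=\min_a\,(c_{ia}+(1-r_{ia})p).$$

Let $Q_i$ solve $Q_i'=\Phi_i(Q_i)-\Psi_i(Q_i)$ with $Q_i(0)=0$. Put $\delta_i=\int_0^\infty e^{-\sigma}\Psi_i(Q_i(\sigma))\,d\sigma$, and define $z^*$ and $K_i$ from these as before.

**Theorem 8.** *For the average objective, $v_T\to z^*$. The following is an equilibrium. At the $k$-th type $i$ arrival, $k\le K_iT$, set $p=Q_i(\log(K_iT/k))$. System $S_{-i}$ shows an arm attaining $\Phi_i(p)$, and $S_i$ shows an arm attaining $\Psi_i(p)$, with ties broken in a fixed order. Later arrivals use $p=0$. For each system and type, the probability that the recommendation is liked is nonincreasing in time.*

## VII. Concluding Remarks

In the constant influence model of [1], competition does not stop systems from showing users the arm they like less. It can make them wait, and waiting increases the fraction of users who are shown that arm. An analysis restricted to stationary policies misses this and can predict the wrong majority.

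Several questions remain open. We have no formula for the DID limit when some $b_{ii}>1/2$, and no convergence rates. With rewards for both popularity and average share, we have not found the equilibrium when $\mu_1\mu_2>0$ or $\kappa_1\ne\kappa_2$. Theorem 1(ii) identifies the best response to the threshold policy, but does not exclude other approximate equilibria sustained by threats. Finally, our proofs use the order structure of two opinions, and three or more would need a new argument.

## Appendix

Derivatives of Lipschitz functions are understood almost everywhere.

### A. Proof of Lemma 1

Each type arrives infinitely often almost surely. Otherwise, from some slot on only type $-i$ arrives. A positive fraction of these users convert, since each does so with probability at least $c_0$. Under CID this is impossible. Under DID it keeps $z_i$ bounded away from 0, so type $i$ arrives again.

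All counters have increments in $[0,1]$. The rescaled counters are therefore tight, and their limits are Lipschitz.

Fix a type $i$. Let $Y(k)$ be the challenger's entry of the popularity matrix after $k$ arrivals of that type. It increases with probability $\alpha+\rho-\gamma\mathbf 1\{\text{push}\}$ when the challenger serves, and with probability $\alpha+\gamma\mathbf 1\{\text{push}\}$ when the defender serves. Hence the following are martingales with bounded increments:

$$Y(k)-\alpha k-\rho M(k)+\gamma(U(k)-V(k)),\qquad D(k)-\alpha k-\mu(U(k)+V(k)),$$

$$M(k)-\sum_{l<k}\frac{Y(l)}{l+P^0_{i1}+P^0_{i2}},\qquad n_1(t)-\sum_{s<t}z_1(s).$$

By Doob's inequality they vanish after rescaling. Bounded convergence gives $M(k)=\int_0^kY(l)\,dl/l$ in the limit, and the equations in (1) follow. The inequalities hold because $U$, $M-U$, $V$ and $k-M-V$ are nondecreasing.

Before rescaling, $Z_1(t)-Z_1(0)$ equals $D_2(n_2)-D_1(n_1)$ under CID. This is bounded by $N_0$, which gives (2). Under DID it equals $n_1-D_1(n_1)+D_2(n_2)$, which with the last martingale gives (3).

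The final claim holds because the increments of $U-qM$ are martingale differences where the push probability is $q$. ∎

### B. Proof of Lemma 2

Differentiating (1) gives $kx'=\alpha(1-2x)-\gamma(U'-V')$. Using $1-\rho=2\alpha$ and $1-\mu=2\alpha+\gamma$, we obtain (4) and (5). Both functions vanish at 0 because $x$ is bounded and $\mu<\rho<1$.

Integrating proves the claims for the challenger. The system (1) is unchanged under $(M,U,V)\mapsto(k-M,V,U)$, so they also hold for the defender. ∎

### C. Proof of Lemma 3

Let $Q$ solve $Q'=\kappa+\rho Q+(g-\gamma Q)^+$ with $Q(0)=0$. This is a scalar autonomous Lipschitz equation with $Q'(0)>0$, so $Q$ is strictly increasing. Also $Q(\sigma)=O(e^{\beta\sigma})$ for some $\beta<1$. Until it reaches $g/\gamma$, it equals $(g+\kappa)(e^{\mu\sigma}-1)/\mu$.

Put $p(k)=Q(\log(K/k))$. By (6), $\gamma p<g$ for $k>\tau K$ and $\gamma p>g$ for $k<\tau K$.

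With $Y=kx$ we have $Y'=\alpha+\rho x-\gamma(U'-V')$. Therefore

$$g(U'+V')+\kappa x+(pY)'=\alpha p-\big[x(g-\gamma p)^+-U'(g-\gamma p)\big]+(g+\gamma p)V'.$$

The product $pY$ vanishes at $0$ and at $K$. With $w=\alpha\int_0^\infty e^{-\sigma}Q(\sigma)\,d\sigma$, integration gives

$$G=wK-\int_0^K\big[x(g-\gamma p)^+-U'(g-\gamma p)\big]dk+\int_0^K(g+\gamma p)V'\,dk.$$

Since $0\le U'\le x$, the first integral is nonnegative. It vanishes exactly when $U'=x\mathbf 1\{k>\tau K\}$. The second is nonnegative and vanishes exactly when $V(K)=0$. This proves the lemma with $w$ in place of $(g+\kappa)\chi$.

To identify $w$, continue the threshold path beyond $K$. By (a), applied at each horizon $k$, it satisfies $gU(k)+\kappa M(k)\le wk$, with equality at $k=K$. Differentiating at $K$ gives $w=(g+\kappa)x(K)=(g+\kappa)\chi$. ∎

### D. Proofs of Theorem 1 and Corollary 1

Let $S_1$ use the threshold policy against any sequence of opponents, and take a fluid path.

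If $\mu_1>0$, then $S_1$ defends type 1, and Lemma 3(a) gives $D_1(K_1)\le\delta_1K_1$. If $\mu_1<0$, then $S_1$ is the challenger, and Lemma 3(b) gives the same inequality. In the same way, $D_2(K_2)\ge\delta_2K_2$.

Suppose $n_1(1)\le K_1$, so that $n_2(1)\ge K_2$. Then

$$D_1(n_1(1))\le D_1(K_1)\le\delta_1K_1=\delta_2K_2\le D_2(K_2)\le D_2(n_2(1)). \tag{10}$$

The two ends are equal by (2), so every step is an equality. As $D_1$ is strictly increasing, $n_1(1)=K_1$. Thus $n_1(1)\ge z^*$ on every fluid path. The sequence of opponents was arbitrary, so (i) follows. The argument for $S_2$ is symmetric, and hence $v_T\to z^*$.

Under the hypothesis of (ii), $n_1(1)$ has mean $z^*$, so it equals $z^*$ almost surely. Then (10) consists of equalities, and the equality case of Lemma 3 gives (ii).

For the corollary, apply Lemmas 1 and 2 with horizon $\lceil\sqrt T\rceil$. With probability tending to one, the system serves order $\sqrt T$ users of each type while exploring. Its estimate of $B$ is therefore consistent. The signs of the $\mu_i$ are locally constant in $B$, and $\tau_iK_i$ is continuous in $B$, including at $b_{ii}=1/2$. So the fluid paths satisfy the same hypotheses of Lemma 3 as before. ∎

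### E. Proof of Theorem 2

(i) If both $b_{ii}\le1/2$, the threshold policies are the myopic ones.

Suppose instead that $b_{ii}>1/2$, and put $K=d_{-i}/(\delta_i+d_{-i})$. Let the challenger for type $i$ deviate by waiting through the first $\tau_iKT$ arrivals of that type. Then $D_i(K)=\delta_iK=D_{-i}(1-K)$, so $n_i(1)=K$ by (2). The myopic share of type $i$ is $d_{-i}/(d_i+d_{-i})$. Since $\delta_i-d_i$ has the sign of $\mu_i$, the deviator strictly gains.

(ii) Let $i$ be the type with the smallest positive $s_i$, and let $S$ be its challenger. Suppose the claim fails for $S$. Then, along some sequence $T\to\infty$, it has policies that are $o(1)$-optimal for both $T$ and $2T$.

Play these against the rival's threshold policies for $T$ and for $2T$, using the same randomness, and rescale both plays by $T$. By Theorem 1(ii), the first play converges to the threshold paths that switch at $\tau_jK_j$. The second converges to those that switch at $2\tau_jK_j$.

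In the first limit, let $C(t)$ be the common value in (2). It is continuous and strictly increasing. Type $j$ switches when $C(t)=\alpha_j\tau_jK_j=s_jC(1)$. By the choice of $i$, there is $t_0<1$ such that

$$\tau_iK_i<n_i(t_0)<2\tau_iK_i,\qquad\text{and}\qquad n_{-i}(t_0)<\tau_{-i}K_{-i}\ \text{ if }\tau_{-i}>0.$$

The rival's two policies agree on type $i$. They agree on type $-i$ up to arrival $\tau_{-i}K_{-i}T$, and forever if $\tau_{-i}=0$. So, with probability tending to one, the two plays coincide up to slot $t_0T$. But $U_i(n_i(t_0))$ is positive in the first limit and zero in the second, a contradiction. ∎

### F. Proof of Theorem 3

Let $S_1$ use the stated policy. It makes no pushes on the fluid scale, so its fluid popularity is at least $1/2$ by Lemma 2. This proves the claim about the users served.

Fix $\eta>0$. With probability tending to one, two things hold when the last $\lfloor\sqrt T\rfloor$ slots begin: each type has arrived at least $c_0T/2$ times, and both popularities of $S_1$ exceed $(1-\eta)/2$. Condition on such a history. For large $T$, both popularities then stay above $1/2-\eta$ until the end.

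In these slots, a user is pushed with probability at least $1/2-\eta$ if $S_1$ is the challenger, and at most $1/2+\eta$ if it is the defender. Put $e_i=\alpha_i+\mu_i/2=(1-\gamma_i)/2$. A type 1 user converts with probability at most $e_1+\eta$, and a type 2 user with probability at least $e_2-\eta$. Hence

$$\mathsf Ez_1(t+1)\ge\Big(1-\frac{e_1+e_2}{N_0}\Big)\mathsf Ez_1(t)+\frac{e_2-\eta}{N_0}.$$

The coefficient of $\mathsf Ez_1(t)$ lies in $(0,1)$. Iterating and letting $\eta\to0$ gives $\liminf\mathsf Ez_1(T)\ge e_2/(e_1+e_2)$. The argument for $S_2$ is symmetric. ∎

### G. Proof of Theorem 4

Consider a *real* game with horizon $T$ and value $v_T$, and a *virtual* game with horizon $T'$ and value $v'_{T'}$. Their initial states are fixed but may differ. We show that $\liminf(v_T-v'_{T'})\ge0$ whenever $T,T'\to\infty$. Exchanging the two games then gives convergence to a common limit.

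**Step 1: the coupling.** The real $S_2$ and the virtual $S_1$ play optimally. The real $S_1$ and the virtual $S_2$ follow a script. For each type, the *follower* is the game in which that type's challenger is scripted, and the *leader* is the other game. We use superscripts $F$ and $L$, and rescale each game by its own horizon. The script is as follows.

- A scripted defender never pushes.
- If $\rho\le0$, a scripted challenger always pushes.
- If $\rho>0$, a scripted challenger pushes at rescaled arrival count $k$ exactly when its own push count is below $U^L(\min(k,k^L))$. Here $k^L$ is the rescaled number of arrivals of this type generated so far in the leader.

If $\mu_1\mu_2>0$, interleave the slots of the two games in order of rescaled time. If $\mu_1\mu_2<0$, the same game is the leader for both types. In that case generate it first, for all time, so that $k^L=\infty$.

The two games use independent sources of randomness. Each scripted system can therefore simulate the other game privately, and the script is a legitimate randomized policy. The expected real payoff is at most $v_T$, and the expected virtual payoff is at least $v'_{T'}$.

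Take a joint fluid limit, with almost sure convergence by Skorokhod representation. Put $y=n_1^{\rm real}-n_1^{\rm virt}$. By (3), $y$ is $C^1$ on $(0,\infty)$, and $|y(t)|\le t$. It suffices to prove $y'\ge0$, since the two payoff differences are $y(1)$ and $y'(1)$.

**Step 2: the follower keeps up.** Fix $t$ and a type with $\rho>0$. Let $\ell=\max_{s\le t}(n^F(s)-n^L(s))$ if the games are interleaved, and $\ell=0$ otherwise.

For $k\le n^F(t)$, the script's target lies between $U^L((k-\ell)^+)$ and $U^L(k)$. So in the limit $U^F\le U^L$. By uniform convergence, $(U^F)'=x^F$ on the open set where $U^F(k)<U^L((k-\ell)^+)$. We claim this set is empty.

Integrating (4), and then integrating by parts, gives

$$\tfrac12-x(k)=\gamma k^{\rho-1}\!\int_0^k\! l^{-\rho}\,dW(l)=\gamma\Big[\frac{W(k)}k+\rho k^{\rho-1}\!\int_0^k\! l^{-\rho-1}W(l)\,dl\Big],\quad W=U-V. \tag{11}$$

As $\rho>0$, the right side is increasing in the function $W$.

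Take $k$ in the set and put $K=k-\ell>0$. For all $l\le k$ we have $W^F(l)\le U^F(l)\le U^L(\min(l,K))$. Since $V^L=0$, (11) gives

$$x^F(k)\ge\tfrac12-\gamma k^{\rho-1}\int_0^Kl^{-\rho}\,dU^L(l)\ge x^L(K)\ge(U^L)'(K).$$

The deficit $U^L((k-\ell)^+)-U^F(k)$ thus starts at 0 and cannot increase while it is positive. This proves the claim.

Let $H=(U^F+V^F)(n^F(t))-U^L(n^L(t))$ be the difference between the total pushes in the two games. Since $(U^L)'\le x^L\le1/2$, the claim gives

$$H\ge-\tfrac12\big(\ell-(n^F-n^L)\big)^+\qquad(\rho>0). \tag{12}$$

For $\rho\le0$, Lemma 2 gives $U^F(k)\ge dk$, and Lemma 3(a) gives $U^L(k)\le dk$. Hence

$$H\ge d\,(n^F-n^L)\qquad(\rho\le0). \tag{13}$$

**Step 3: a differential inequality.** The follower is the real game exactly when $S_1$ is the challenger. Checking the four cases of type and sign shows that $n_i^F-n_i^L=-\operatorname{sgn}(\mu_i)\,y$ and, from (3), that

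$$t\,y'=y-\sum_{i=1}^2\big(\alpha_iy-|\mu_i|H_i\big).$$

Call $t$ *regular* if $\ell\le(n^F-n^L)^+$ for each type with $\rho>0$. At a regular time, (12) gives $H\ge-\frac12(n^L-n^F)^+$. The summand for such a type is then at most $\theta y$, where $\theta$ is $\alpha$ or $\alpha+\mu/2$ according to the sign of $y$. For $\rho\le0$ we have $\mu<0$, and (13) bounds the summand by $\theta y$ with $\theta=d$. In every case $c_0\le\theta<1/2$. So at regular times

$$t\,y'(t)\ge\lambda(t)\,y(t)\quad\text{with }0<\lambda(t)\le1-2c_0. \tag{14}$$

**Step 4: conclusion.** Let $m(t)=\max_{s\le t}(-y(s))$, so that $0\le m(t)\le t$. Almost everywhere, either $m'=0$, or $y=-m$ and $m'=-y'$.

Suppose that on an initial interval all times with $y=-m$ are regular. Then (14) gives $tm'\le(1-2c_0)m$ there. The function $t^{2c_0-1}m(t)$ is nonincreasing and tends to 0 as $t\to0$. Hence $m=0$ on that interval. We use this in three cases.

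- *$\mu_1\mu_2<0$.* All times are regular. So $y\ge0$, and $y'\ge0$ by (14).
- *$\mu_1,\mu_2>0$.* Here $\ell=m$, so times with $y=-m$ are regular. Thus $m\equiv0$, all times are regular, and $y'\ge0$.
- *$\mu_1,\mu_2<0$.* Here $\ell=\max_{s\le t}y(s)$. Let $t_*=\inf\{t:y(t)>0\}$. All times up to $t_*$ are regular, so $y=0$ there. Any time at which $y$ is positive and at its running maximum is regular, and has $y'>0$. If $t_*<\infty$, such times occur arbitrarily soon after $t_*$. After one of them $y'$ cannot vanish, because its first zero would be another such time. So $y'\ge0$ everywhere.

**The bounds.** Let $S_1$ play myopically. Lemmas 2 and 3(a) give $D_1(k)\le\overline\delta_1k$ and $D_2(k)\ge\underline\delta_2k$. Each $\delta_i$ lies between $d_i$ and $\alpha_i+\mu_i/2$, so $\lambda=1-\overline\delta_1-\underline\delta_2$ lies in $(0,1)$.

Let $z$ be the left side of (8) and $\xi(t)=n_1(t)-zt$. By (3), $t\xi'\ge\lambda\xi$. So $t^{-\lambda}\xi$ is nondecreasing from 0, and $\xi,\xi'\ge0$. The upper bound is symmetric. ∎

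### H. Proof of Theorem 5

If both $b_{ii}\le1/2$, the two bounds in (8) coincide. They are secured by the myopic policies, which are therefore an equilibrium.

For the second claim we derive a perturbation formula, which is used again for Theorem 6. On one type, let a system push with probability $q$ and its rival with probability $q'$. Let the system change to $\tilde q$ on the rescaled interval $[\eta,\eta+\varepsilon]$ of arrivals. If it serves $m(k)$ users and makes $qm(k)+\Omega(k)$ pushes, then (1) becomes

$$km'=(\alpha+\gamma q')k+\nu m-\gamma\Omega,\qquad\nu=\rho-\gamma(q+q').$$

Without the change, $m=\bar xk$ with $\bar x=(\alpha+\gamma q')/(1-\nu)$.

With the change, $\Omega$ is 0 before $\eta$ and $O(\varepsilon)$ inside the interval. Afterwards it equals $\omega+O(\varepsilon^2)$, where $\omega=(\tilde q-q)\bar x\varepsilon$. Put $f(s)=\int_1^sr^{\nu-1}dr$. Solving the linear equation gives, for $k\ge\eta+\varepsilon$ and up to locally uniform errors $O(\varepsilon^2)$,

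$$\Delta m=-\gamma\omega f(k/\eta),\qquad\Delta(U+V)=\omega\big[1-\gamma(q-q')f(k/\eta)\big]. \tag{15}$$

Now put $\lambda=1-d_1-d_2>0$ and choose $i$ with $\rho_i>\lambda$. Let its challenger $S_j$ pause on $[\eta,\eta+\varepsilon]$. Then $q=1$, $q'=\tilde q=0$ and $\nu=\mu$. By (15), the number of pushes changes by $\varepsilon d\,R(k/\eta)+O(\varepsilon^2)$, where $R=\gamma f-1$.

Equation (3) determines $n_1$ from $D_1,D_2$. Indeed, the difference $y$ of two solutions satisfies $t|y'|\le(1-2c_0)|y|$ and $|y|\le t$, which force $y=0$.

Let $\zeta$ be the myopic share of type $i$, take $\eta<\zeta$, and put $\Lambda=\zeta/\eta$. Linearizing (3), $n_j$ changes by $\varepsilon d|\mu|\,\xi+O(\varepsilon^2)$, where $\xi(1/\Lambda)=0$ and $t\xi'=\lambda\xi+R(\Lambda t)$. Thus

$$\xi(1)=\Lambda^\lambda\int_1^\Lambda s^{-1-\lambda}R(s)\,ds,\qquad\xi'(1)=\lambda\xi(1)+R(\Lambda).$$

As $\Lambda\to\infty$, the integral tends to $+\infty$ if $\mu\ge\lambda$, and otherwise to

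$$\frac{\gamma}{\lambda(\lambda-\mu)}-\frac1\lambda=\frac{\rho-\lambda}{\lambda(\lambda-\mu)}>0.$$

Fix $\eta$ small enough that $\xi(1)>0$. Since $R$ is increasing, $R(\Lambda)>0$, and so $\xi'(1)>0$ too. For a small fixed $\varepsilon$, the deviation strictly improves both objectives. ∎

### I. Proof of Theorem 6

Suppose a stationary pair is an equilibrium. On its fluid path, $S_j$ has a constant popularity $x_{ij}$ among type $i$, and $D_i(k)=a_ik$ for some $a_i>0$. Put $K_i=n_i(1)$.

By (2), to first order an extra push on type $i$ changes $n_j(1)$ by $\pm|\mu_i|/(a_1+a_2)$. The sign is positive when $S_j$ is the challenger. The resulting change in $J_j$ is

$$g=\pm|\mu_i|\,\frac{1+\kappa_j(x_{jj}-x_{-j,j})}{a_1+a_2}.$$

By (15), a perturbation by $S_j$ on type $i$ at $\eta<K_i$ changes $J_j$ by

$$\omega\Big[g-\gamma\big(\kappa_j+g(q-q')\big)f(K_i/\eta)\Big]+O(\varepsilon^2).$$

Take $\eta$ close to $K_i$. Then $g>0$ forces $q=1$, and $g<0$ forces $q=0$. If $g=0$, then $\kappa_j>0$ and the bracket is negative, which again forces $q=0$.

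Suppose $q=1$ and $q'=0$. Then $\nu=\mu$, and the bracket is at most $g(1-\gamma f(K_i/\eta))$. As $\eta\to0$, $\gamma f(K_i/\eta)$ tends to $\infty$ if $\mu>0$, and to $\gamma/(\gamma-\rho)>1$ if $\mu<0$. An early pause is then profitable, which is impossible.

Hence $q=q'$ on both types, and every $x_{ij}$ equals $1/2$. But then $g>0$ for each challenger and $g<0$ for each defender. This forces $q\ne q'$, a contradiction. ∎

### J. Proof of Theorem 7

The game is constant-sum. The numbers $\chi_i$ are continuous in $h$ and tend to $1/2$ as $h\to0$. The left side of (9) minus the right side therefore tends to 1 as $h\to0$, and it tends to $-\infty$ as $h\to\infty$. So (9) has a solution. Call the common number $J^*$.

Suppose $S_2$ never pushes. Adding $h(D_2(n_2)-D_1(n_1))=0$ to the fluid payoff, with $n_i=n_i(1)$, gives

$$J_1=n_1(1-h\alpha_1)+n_2h\alpha_2+\sum_i\big(h|\mu_i|U_i(n_i)+\kappa M_i(n_i)\big)\le n_1J^*+n_2J^*=J^*,$$

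by Lemma 3(a) and (9). Equality holds under the stated policy of $S_1$. By never pushing, $S_1$ would earn at least $\kappa/2$, so $J^*\ge\kappa/2$.

Now let $S_1$ use the stated policy against any opponent. By (4) and (5), $x_i$ is at least its value on the threshold path throughout $(0,K_i]$. The same then holds for $U_i$ and $M_i$. The argument of (10) gives $n_1\ge K_1$.

Beyond $K_1$, system $S_1$ does not push, so (4) gives $x_1\ge\chi_1$. On the threshold path of type 2 we have $x_2\le1/2$. Therefore

$$J_1-J^*\ge(n_1-K_1)(1+\kappa\chi_1-\kappa/2).$$

By (9), $1+\kappa\chi_1\ge J^*\ge\kappa/2$. Hence $J_1\ge J^*$. ∎

### K. Proof of Theorem 8

Fix a type $i$. Let $x$ be the popularity of $S_{-i}$ and put $Y=kx$. Let $U_a$ and $V_a$ count the uses of arm $a$ by $S_{-i}$ and by $S_i$. The martingale argument of Lemma 1 gives (2) together with

$$\sum_aU_a'=x,\qquad\sum_aV_a'=1-x,$$

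$$Y'=\sum_a\big(r_aU_a'+(1-r_a)V_a'\big),\qquad D'=\sum_ac_a(U_a'+V_a').$$

Since $\Phi(0)\ge\Psi(0)$, the solution $Q$ is nonnegative and nondecreasing. Also $Q'\le1+(2\max_ar_a-1)Q$, so $Q(\sigma)=O(e^{\beta\sigma})$ for some $\beta<1$. With $p(k)=Q(\log(K_i/k))$,

$$D'+(pY)'=\Psi(p)-\sum_aU_a'\big[\Phi(p)-c_a-r_ap\big]+\sum_aV_a'\big[c_a+(1-r_a)p-\Psi(p)\big].$$

All brackets are nonnegative, and each system's stated policy makes its own sum vanish. Integrating over $[0,K_i]$ shows that $S_{-i}$ secures $D_i(K_i)\ge\delta_iK_i$ and that $S_i$ secures the reverse inequality. The argument of (10) now gives the value and the equilibrium.

Finally, suppose arms $a$ and $a'$ are chosen by the same system at $p$ and $p'$. Adding the two optimality inequalities gives $(r_a-r_{a'})(p-p')\ge0$. Since $p$ is nonincreasing in $k$ and ties are broken in a fixed order, the probability of a like is nonincreasing too. ∎
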